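# Sharp limits on nonlinear latent variable approximations for Gaussian spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A low rank approximation to a spatial covariance matrix makes the observations independent given a few Gaussian random effects that enter linearly. Stein (2014) found the Kullback–Leibler divergence of the best such approximation, with equal error variances, for a periodic process on a regular one-dimensional grid, and showed that it can be of order $n\log n$. This paper removes the linearity, the normality and the equal variances from the approximation. The true process is Gaussian with a Matérn-type spectrum in any dimension. It is observed with a bounded nugget at $n$ sites that fill a cube according to a positive continuous density. When $R\to\infty$ and $R=o(n)$, the least divergence of a mixture of $e^R$ arbitrary product measures is found to within $o(n)$. For nonlinear models with $r$ light-tailed latent variables and Lipschitz constant $L\ge n$, where $r\log L=o(n)$ and the sites are not too clustered, the least divergence is found to within $O(n)$, together with a necessary and sufficient condition for it to be $o(n)$. In Stein's setting, with $L$ polynomial in $n$, his $n\log n$ terms remain valid for this much larger class, and the gain over them is of exact order $n\log\log n$.

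*Keywords:* Fixed-domain asymptotics; Gaussian processes; Kullback–Leibler divergence; Mixtures of product measures; Random effects

## 1. Introduction

Exact likelihood calculations for a Gaussian process observed at $n$ irregular sites generally take $O(n^3)$ operations, so large datasets are often analyzed under a simpler model. Suppose $\boldsymbol Z=(Z_1,\dots,Z_n)'$ has law $P=N(\boldsymbol 0,\Sigma)$. A popular choice replaces $\Sigma$ by $D+WW'$, with $D$ diagonal and $W$ of size $n\times r$ (Banerjee et al., 2008; Cressie and Johannesson, 2008). The observations are then independent given $r$ latent variables, so the approximating law is a special case of

$$Q=\int Q_u\,\pi(du),\qquad Q_u=Q_{u,1}\times\cdots\times Q_{u,n}. \tag{1}$$

Stein (2014) measures the cost of this simplification by the Kullback–Leibler (KL) divergence $\mathrm{KL}(P,Q)=E_P\log(dP/dQ)$. If $D$ is a multiple of the identity, the best approximation has

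$$2\,\mathrm{KL}(P,Q)=-\sum_{j>r}\log\frac{\lambda_j}{\bar\lambda}, \tag{2}$$

where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $\Sigma$ and $\bar\lambda$ is the average of the last $n-r$. His main result, Proposition 3, evaluates (2) for a periodic process on the line with spectrum proportional to $|j|^{-\alpha-1}$, observed on a regular grid with a nugget proportional to $n^{-\beta}$. For $r$ of order $n^\delta$, $0\le\delta<1$, the quantity (2) is $o(n)$ when $\beta<\delta\alpha$ and of order $n$ when $\beta=\delta\alpha$. When $\beta>\delta\alpha$,

$$2\,\mathrm{KL}(P,Q)\sim\{\min(\alpha,\beta)-\delta\alpha\}\,n\log n. \tag{3}$$

One could hope to escape (3) by using more of the freedom in (1). The error variances might be unequal (Finley et al., 2009), a possibility that Stein leaves open. The errors might be non-Gaussian, the basis functions might be random, or the latent variables might pass through a neural network, as in the spatial priors of Mishra et al. (2022) and Semenova et al. (2022). The eigenvalue argument behind (2) does not apply to these models. This paper determines how much they can gain, in any dimension and for irregular sites.

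Other limitations on latent variable models are known. Burt et al. (2020) give lower bounds on the number of linear inducing variables needed for a variational posterior. Young (2026) obtains rank restrictions for latent neural processes with linear decoders. Biroli et al. (2026) observe that an exact representation of the form (1) must carry at least the mutual information between any two groups of observations, and Austin (2020) studies approximation by mixtures of products in transportation distance. I know of no earlier determination of the least KL divergence of such mixtures from a Gaussian random field.

The tools come from information theory. The problem is a relaxed form of the common information of Wyner (1975), studied with Gaussian auxiliary variables by Op 't Veld and Gastpar (2016). That Gaussian auxiliary variables are extremal in such problems is due to Liu et al. (2016); see Sula and Gastpar (2019) for the relaxed problem with two variables or two vectors. The lower bound in Proposition 1 is essentially a consequence of the work of Liu et al. The truncation of a spectrum known as reverse water-filling goes back to Kolmogorov (1956). The main new results are the spatial asymptotics in Propositions 3–5.

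Section 2 treats finite mixtures of arbitrary product measures. It gives an analog of (2) and then an expansion with error $o(n)$ for irregular sites having a positive continuous density. Section 3 treats Lipschitz models with $r$ continuous latent variables and shows that (3) holds for them when the Lipschitz constant is polynomial in $n$. Section 4 discusses what remains open. Proofs are in the Appendix.

## 2. Theoretical results for finite mixtures

For a class $\mathcal C$ of probability measures on $\mathbb R^n$, write $\Delta(\mathcal C)=\inf_{Q\in\mathcal C}2\,\mathrm{KL}(P,Q)$. Let $\mathcal M(R)$ be the class of mixtures of at most $e^R$ product measures. Nothing is assumed about the weights or the factors.

Write $A\preceq B$ if $B-A$ is positive semidefinite. For positive definite $\Sigma$, define

$$G(R)=\min\Big\{\sum_{i=1}^n\log\Gamma_{ii}:\ 0\prec\Gamma\preceq\Sigma,\ |\Gamma|\ge e^{-2R}|\Sigma|\Big\},\qquad \Psi(R)=G(R)+2R-\log|\Sigma|.$$

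One can think of $\Gamma$ as the covariance matrix that remains after learning $R$ nats about $\boldsymbol Z$.

**Proposition 1.** *For every positive definite $\Sigma$ and $R>0$, $\Delta(\mathcal M(R))\ge\Psi(R)$. For $R\ge1$,*

$$\Delta\big(\mathcal M(R+2R^{3/4})\big)\le\Psi(R)+4R^{3/4}+3nR^{-1/4}+3R^{-1/2}\{G(0)-G(R)\}. \tag{4}$$

Now let $X$ be a mean zero stationary Gaussian process on $\mathbb R^d$ with autocovariance function

$$K(x)=\int_{\mathbb R^d}f(\omega)e^{2\pi i\omega'x}\,d\omega\qquad\text{or}\qquad K(x)=\sum_{\omega\in\mathbb Z^d}f(\omega)e^{2\pi i\omega'x}.$$

The second form is the periodic case. Assume that $f$ is even, bounded, and bounded away from 0 on bounded sets, and that

$$f(\omega)\sim C|\omega|^{-\alpha-d}\quad\text{as }|\omega|\to\infty$$

for some $C,\alpha>0$. These assumptions cover Stein's periodic model and the Matérn model with smoothness $\alpha/2$. The observations are $Z_i=X(x_i)+\sigma_ne_i$. The sites $x_i\in[0,1)^d$ are distinct and may depend on $n$, the $e_i$ are standard normal and independent of each other and of $X$, and $\sigma_n\ge0$ is bounded.

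On a periodic grid, $\Psi$ has a closed form.

**Proposition 2.** *Suppose $\Sigma$ is circulant and $R>0$. Define $\theta$ by $\sum_j\log_+(\lambda_j/\theta)=2R$, and let $\bar\lambda_\theta$ be the average of the $n$ numbers $\min(\lambda_j,\theta)$. Then*

$$\Psi(R)=-\sum_{j=1}^n\log\frac{\min(\lambda_j,\theta)}{\bar\lambda_\theta}. \tag{5}$$

*In particular, consider the periodic case with $d=1$ and sites spaced $1/n$ apart. Suppose $n^\alpha\sigma_n^2\to B\in[0,\infty)$ and $R_n/n\to\gamma\in(0,\infty)$. Put $g(x)=B+C\sum_{q\in\mathbb Z}|x+q|^{-\alpha-1}$ and define $\theta_0$ by $\int_0^1\log_+(g/\theta_0)=2\gamma$. Then*

$$\frac1n\Delta(\mathcal M(R_n))\to\log\int_0^1\min(g,\theta_0)-\int_0^1\log\min(g,\theta_0). \tag{6}$$

Whereas (2) deletes the largest eigenvalues, (5) truncates them. The limit (6) vanishes exactly when $2\gamma\ge\int_0^1\log\{g/g(\tfrac12)\}$. For $\alpha=1$ and $B=0$, $g$ is proportional to $1/\sin^2\pi x$ and the threshold is $\gamma=\log2$. Thus a divergence of $o(n)$ then requires about $2^n$ components.

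For irregular sites, let $\rho$ be a continuous, strictly positive probability density on $[0,1]^d$. The following condition asks that the sites follow $\rho$ down to the scale $R_n^{-1/d}$.

**Condition 1.** Whenever $m_n^d=O(R_n)$ and the unit cube is divided into $m_n^d$ congruent cubes, the number of sites in each cube is $n\{1+o(1)\}$ times its probability under $\rho$, uniformly over the cubes.

The condition holds with $\rho=1$ for regular grids whenever $R_n=o(n)$. By Bernstein's inequality and a union bound, it holds almost surely for independent draws from $\rho$ whenever $R_n\log n=o(n)$.

Write $V_d$ for the volume of the unit ball, and set

$$s=\frac\alpha d,\qquad \kappa=CV_d^{1+s}\Big(1+\frac1s\Big)\Big(\frac{1+s}2\Big)^s.$$

The constant $\kappa$ is the one that appears in mean square quantization of Gaussian processes (Luschgy and Pagès, 2004). Define

$$F_n(R)=\min_a\int_{[0,1]^d}\rho(x)\log\big[\sigma_n^2+\kappa\{Ra(x)\}^{-s}\big]\,dx, \tag{7}$$

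where $a$ ranges over probability densities on the cube. The integrand is convex in $a(x)$, so the minimizer is the unique density for which $\sigma_n^2a^{1+s}+\kappa R^{-s}a$ is proportional to $\rho$.

**Proposition 3.** *If $R_n\to\infty$, $R_n=o(n)$ and Condition 1 holds, then*

$$\Delta(\mathcal M(R_n))=nF_n(R_n)-\log|\Sigma|+o(n). \tag{8}$$

The density $a$ describes how the best mixture spreads its information over the region. For $\rho=1$, $F_n(R)=\log(\sigma_n^2+\kappa R^{-s})$. With no nugget, $a=\rho$ and $F_n(R)=\log(\kappa R^{-s})-s\int\rho\log\rho$. The finer arrangement of the sites enters (8) only through $\log|\Sigma|$.

For example, take $K(x)=e^{-\phi|x|}$ on the line, with spacing $1/n$ and no nugget. Then $\kappa=4\phi/\pi^2$ and $|\Sigma|=(1-e^{-2\phi/n})^{n-1}$, so for every $\phi>0$,

$$\Delta(\mathcal M(R_n))=n\log\frac{2n}{\pi^2R_n}+o(n).$$

## 3. Nonlinear versus linear random effects

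Counting continuous latent variables is meaningful only under some regularity, since a single real number can index any finite mixture. Let $\mathcal N(r,L)$ be the class of laws (1) for which $u\in\mathbb R^r$, $\int e^{|u|}\pi(du)\le e^{2r}$, and

$$\Big|\int g\,dQ_{u,i}-\int g\,dQ_{v,i}\Big|\le L|u-v| \tag{9}$$

for all $u,v,i$ and every function $g$ with $|g|\le1$ and Lipschitz constant at most 1.

The standard normal $\pi$ satisfies the moment condition. The class therefore contains all models $Z_i=\mu_i(U)+\tau_i(U)\varepsilon_i$ in which $U$ is standard normal, $\mu_i$ and $\tau_i$ have Lipschitz constant $L/2$, and the errors are independent of each other and of $U$ with $E|\varepsilon_i|\le1$.

It also contains the best linear models. For any positive diagonal $D$, the usual factor analysis calculation (Stoica and Jansson, 2009) shows that the optimal $W$ satisfies $WW'\preceq\Sigma$. The rows of $W$ then have bounded length, so $N(\boldsymbol 0,D+WW')$ belongs to $\mathcal N(r,L)$ for a bounded $L$.

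To control $\log|\Sigma|$, I use a mild restriction on clustering. Let $t_i$ be the distance from $x_i$ to the nearest other site, measured in the maximum norm on the unit torus.

**Condition 2.** $\sum_{i=1}^n(n^{1/d}t_i)^{-1/2}=O(n)$.

Regular grids satisfy this condition. For independent draws from $\rho$, the sum has expectation $O(n)$, so the following results hold in probability when $R_n\log n=o(n)$.

**Proposition 4.** *Let $r_n\ge1$, $L_n\ge n$ and $R_n=r_n\log L_n=o(n)$, and assume Conditions 1 and 2. Then*

$$\Delta(\mathcal N(r_n,L_n))=n\log\frac{\sigma_n^2+R_n^{-s}}{\sigma_n^2+n^{-s}}+O(n). \tag{10}$$

*Moreover, $\Delta(\mathcal N(r_n,L_n))=o(n)$ if and only if $\sigma_n^2R_n^s\to\infty$. If $\log L_n/\log n\to\infty$, then $\Delta(\mathcal N(r_n,L_n))$ has the expansion (8).*

Thus each latent variable is worth about $\log L_n$ nats. Substituting polynomial rates into Proposition 4 gives the extension of Stein's result. Here $\asymp$ means equality of orders.

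**Proposition 5.** *Suppose $r_n\asymp n^\delta$ with $0\le\delta<1$, $\sigma_n^2\asymp n^{-\beta}$ with $\beta\ge0$, and $n\le L_n\le n^{O(1)}$. Assume Condition 1 with $R_n=n^\delta\log n$, and Condition 2. If $\beta\le\delta s$, then $\Delta(\mathcal N(r_n,L_n))=o(n)$. If $\beta>\delta s$, then*

$$\Delta(\mathcal N(r_n,L_n))=\{\min(s,\beta)-\delta s\}\,n\log n-s\,n\log\log n+O(n). \tag{11}$$

*With no nugget, (11) holds with $\beta=\infty$.*

In Stein's setting $s=\alpha$, and his Propositions 1 and 2 show that the error in (3) is $O(n)$. So when $\beta>\delta\alpha$, unequal variances, non-Gaussian distributions and nonlinearity together gain exactly $\alpha n\log\log n+O(n)$ over the best linear model. In particular, a general diagonal matrix cannot change the leading term in (3). Only at the boundary $\beta=\delta\alpha$ does the conclusion change qualitatively, from order $n$ to $o(n)$.

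His comparison with independent blocks also extends. For $\alpha<2$ and $\beta\ge\alpha$, his equation (26) gives $2\,\mathrm{KL}\sim(\alpha/k)n\log n$ for contiguous blocks of fixed size $k$. By (11), these blocks eventually beat every model in $\mathcal N(r_n,L_n)$ if $\delta<1-1/k$.

## 4. Discussion

Choosing the model after seeing the data does not avoid these limits. The largest of $M$ densities is at most $M$ times their average. Hence selecting the best fitting of $e^{R_n}$ product densities gives twice the expected loss in loglikelihood at least $\Psi(R_n)-2R_n$, which under the hypotheses of Proposition 3 still has the expansion (8). Similarly, the proof of Proposition 4 shows that it remains true for mixtures of $n^{O(r_n)}$ members of $\mathcal N(r_n,L_n)$. This allows, for example, a prior on the choice of $r_n$ knots among the sites.

The upper bounds use mixtures with exponentially many randomly generated components. They show that the lower bounds are sharp, but they are not practical algorithms, and narrower families such as a given network architecture may do worse. I have not identified the $O(n)$ term in (11), or the corresponding term for linear models with a general diagonal matrix.

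All of the results concern models in which the observations are independent given the latent variables. When the nugget is small, that assumption is responsible for the leading term of the loss. Methods that retain some dependence between neighbors are not subject to these bounds.

## Appendix. Proofs

Write $h$ for differential entropy and $I$ for mutual information. For a real random variable $Y$, put

$$H(Y\mid U)=2h(Y\mid U)-\log(2\pi e),$$

which equals $\log\operatorname{Var}(Y\mid U)$ in the jointly Gaussian case. The positive constants $c_*$ and $C_*$ do not depend on $n$ and may change from line to line. The subscript $n$ is often dropped.

I use the following entropy form of the Brascamp–Lieb inequality (Carlen and Cordero-Erausquin, 2009; Liu et al., 2016). If $u_1,\dots,u_n$ are unit vectors in $\mathbb R^N$ with $\sum u_iu_i'\preceq pI$, then for any random vector $Y$,

$$\sum_i\mathrm{KL}\{\text{law}(u_i'Y),N(0,1)\}\le p\,\mathrm{KL}\{\text{law}(Y),N(\boldsymbol 0,I)\}. \tag{12}$$

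To recall why, the relative score of $u_i'Y$ is a conditional expectation of $u_i'$ times the relative score of $Y$. This gives (12) for Fisher informations, and integrating along the Ornstein–Uhlenbeck semigroup gives it for divergences.

**Lemma 1.** *Let $\xi\sim N(\boldsymbol 0,\Lambda)$ in $\mathbb R^N$ and $0\prec\Gamma\preceq\Lambda$. Let $B$ be an $n\times N$ matrix with nonzero rows, and let $V$ be the diagonal part of $B\Gamma B'$. Suppose $B\Gamma B'\preceq pV$, and put $A=p\Gamma^{-1}-B'V^{-1}B$. Then for every $U$ with $I(\xi;U)<\infty$,*

$$\sum_iH\{(B\xi)_i\mid U\}+2pI(\xi;U)\ge\log|V|+p\log\frac{|\Lambda|}{|\Gamma|}-\operatorname{tr}\{A(\Lambda-\Gamma)\}.$$

**Proof.** The rows of $V^{-1/2}B\Gamma^{1/2}$ are unit vectors satisfying the hypothesis of (12), and $A\succeq0$. Apply (12), conditionally on $U$, to $\Gamma^{-1/2}\{\xi-E(\xi\mid U)\}$, and average over $U$. With $S=E\operatorname{Cov}(\xi\mid U)$, the result is

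$$\log|V|-\sum_iH\{(B\xi)_i\mid U\}-n+\operatorname{tr}(B'V^{-1}BS)\le p\Big\{\log\frac{|\Gamma|}{|\Lambda|}+2I(\xi;U)-N+\operatorname{tr}(\Gamma^{-1}S)\Big\}.$$

Now use $\operatorname{tr}(A\Gamma)=pN-n$ and $S\preceq\Lambda$. ∎

**Proof of Proposition 1.** The feasible set defining $G(R)$ is compact. A minimizer $\Gamma$ has $|\Gamma|=e^{-2R}|\Sigma|$, since otherwise it could be scaled down. The objective is smooth, and the constraints are convex and strictly feasible. The Karush–Kuhn–Tucker conditions therefore give $p\ge0$ and $A\succeq0$ with

$$A=p\Gamma^{-1}-V^{-1},\qquad \operatorname{tr}\{A(\Sigma-\Gamma)\}=0,$$

where $V$ is the diagonal part of $\Gamma$. Thus $\Gamma\preceq pV$, which forces $p\ge1$. Lemma 1 with $B=I$ gives $\sum_iH(Z_i\mid U)+2pI(\boldsymbol Z;U)\ge G(R)+2pR$. Since $p\ge1$,

$$\sum_iH(Z_i\mid U)+2I(\boldsymbol Z;U)-\log|\Sigma|\ge\Psi(R)\quad\text{whenever }I(\boldsymbol Z;U)\le R. \tag{13}$$

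Given $Q$ of the form (1), draw $\boldsymbol Z$ from $P$, and then draw $U$ from its conditional law given $\boldsymbol Z$ under the model. The chain rule gives

$$\mathrm{KL}(P,Q)=\mathrm{KL}(P_U,\pi)+E\,\mathrm{KL}(P_{\boldsymbol Z\mid U},Q_U). \tag{14}$$

If $Q\in\mathcal M(R)$, then $I(\boldsymbol Z;U)\le R$. The product measure closest to $P_{\boldsymbol Z\mid U}$ is the product of its marginals, so twice the last term of (14) is at least the left side of (13). This proves the lower bound.

For (4), I use rejection sampling, as in channel simulation (Harsha et al., 2010). Write $\boldsymbol Z=\boldsymbol W+\boldsymbol E$ with independent $\boldsymbol W\sim N(\boldsymbol 0,\Sigma-\Gamma)$ and $\boldsymbol E\sim N(\boldsymbol 0,\Gamma)$. Let $\iota(z,w)$ be the log ratio of the $N(w,\Gamma)$ and $N(\boldsymbol 0,\Sigma)$ densities at $z$. If $\gamma_j$ are the eigenvalues of $\Sigma^{-1}\Gamma$, simultaneous diagonalization shows that $\iota(\boldsymbol Z,\boldsymbol W)$ has mean $-\frac12\sum\log\gamma_j=R$ and variance $\sum(1-\gamma_j)\le2R$. Set

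$$t=R+R^{3/4},\qquad N=\lceil R^{1/2}e^t\rceil,\qquad a(z)=\Pr\{\iota(\boldsymbol Z,\boldsymbol W)\le t\mid\boldsymbol Z=z\}.$$

Then $\log(N+1)\le R+2R^{3/4}$, and $1-Ea(\boldsymbol Z)\le2R^{-1/2}$ by Chebyshev's inequality.

Draw independent copies $\boldsymbol W_1,\dots,\boldsymbol W_N$ of $\boldsymbol W$, independently of $\boldsymbol Z$. Given $\boldsymbol Z=z$, accept each independently with probability $e^{\iota-t}1\{\iota\le t\}$, where $\iota=\iota(z,\boldsymbol W_m)$. Let $J$ be the first accepted index, and retain it with probability $a(z)$. Put $J=0$ if no index is accepted or the index is not retained.

Each trial succeeds with probability $a(z)e^{-t}$, and an accepted vector has the law of $\boldsymbol W$ given $\boldsymbol Z=z$ and $\iota\le t$. Consequently the law of $(\boldsymbol Z,\boldsymbol W_J)$, restricted to $J\ne0$, is bounded above by the law of $(\boldsymbol Z,\boldsymbol W)$. Also,

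$$\epsilon=\Pr(J=0)\le2R^{-1/2}+\sup_{a\ge0}ae^{-aNe^{-t}}\le3R^{-1/2}.$$

Let $Q$ give equal weights to the $N(\boldsymbol W_m,V)$ and to a component with index 0, the product of the marginals of $P$. Bound the density of $Q$ from below by its $J$th term. We have $E\{1_{J\ne0}(Z_i-W_{J,i})^2\}\le\Gamma_{ii}$ and, by Cauchy–Schwarz, $E(1_{J=0}Z_i^2)\le(3\epsilon)^{1/2}\Sigma_{ii}$. Therefore

$$2E\,\mathrm{KL}(P,Q)\le2\log(N+1)+(1-\epsilon)G(R)+\epsilon G(0)+n(3\epsilon)^{1/2}-\log|\Sigma|.$$

Some realization of $\boldsymbol W_1,\dots,\boldsymbol W_N$ does at least as well as the average, and (4) follows. ∎

**Proof of Proposition 2.** Let $\Gamma$ be obtained from $\Sigma$ by replacing each eigenvalue by $\min(\lambda_j,\theta)$. It is feasible and circulant, so $V=\bar\lambda_\theta I$. For $p=\theta/\bar\lambda_\theta$, we have $\Gamma\preceq pV$ and $A(\Sigma-\Gamma)=0$.

Every feasible matrix is $\operatorname{Cov}(\boldsymbol Z\mid U)$ for a jointly Gaussian $U$ with $I(\boldsymbol Z;U)\le R$. Lemma 1 thus shows that $\Gamma$ is a minimizer, which gives (5).

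On the grid, the eigenvalues are $\sigma^2+n\sum_qf(j+nq)$ for $0\le j<n$. For $j=\lfloor nx\rfloor$ and $0<x<1$, $n^\alpha$ times this quantity tends to $g(x)$ and lies between $c_*$ and $C_*\min(x,1-x)^{-\alpha-1}$. By dominated convergence, $n^\alpha\theta\to\theta_0$ and $\Psi(R_n)/n$ tends to the right side of (6). Since $G(0)-G(R_n)=O(n\log n)$, Proposition 1 gives (6), where (4) is applied with $R+2R^{3/4}=R_n$. ∎

The next lemma collects three coarse bounds. The first is the familiar local nondeterminism property (Pitt, 1978), and the third uses the grouping idea of Shearer's inequality (Chung et al., 1986). Distances are in the maximum norm on the torus. In the periodic case, integrals over $\omega$ are sums. Fix an integer $k_0\ge(\alpha+d)/2$.

**Lemma 2.**

*(i) For $0<t\le\frac12$, the variance of $Z_i$ given any observations at distance at least $t$ from $x_i$ is at least $\sigma^2+c_*t^\alpha$.*

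*(ii) Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance matrix, at the $n$ sites, of a stationary process with spectrum $\tilde f$. For every integer $m\ge1$,*

$$\sum_{j>C_*m^d}\mu_j\le C_*n\int\min(1,|\omega|/m)^{2k_0}\tilde f(\omega)\,d\omega.$$

*If $\tilde f\le f$, then $\mu_j\le C_*nj^{-1-s}$.*

*(iii) Suppose $m$ is even and each of the $m^d$ congruent subcubes contains $O(n/m^d)$ sites. If $I(\boldsymbol Z;U)\le R$, then for every set $S$ of indices,*

$$\sum_{i\in S}H(Z_i\mid U)\ge|S|\log(\sigma^2+c_*m^{-\alpha})-C_*nR/m^d.$$

**Proof.** (i) Take a smooth even function $\chi$ supported in $(-1,1)^d$ with $\chi(0)=1$. A linear prediction error for $X(x_i)$ has variance $\int|\varphi|^2f$, where $\varphi(\omega)=1-\sum_jw_je^{2\pi i\omega'(x_j-x_i)}$. Fourier inversion, or Poisson summation in the periodic case, gives $\int\varphi(\omega)t^d\hat\chi(t\omega)\,d\omega=1$. By Cauchy–Schwarz,

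$$1\le\int|\varphi|^2f\cdot\int\frac{t^{2d}|\hat\chi(t\omega)|^2}{f(\omega)}\,d\omega\le C_*t^{-\alpha}\int|\varphi|^2f.$$

The independent error in $Z_i$ adds $\sigma^2$.

(ii) In the spectral representation, replace $e^{2\pi i\omega'x}$ by 0 if $|\omega|>m$, and otherwise by its Taylor polynomial of degree $k_0-1$ on each of the $m^d$ subcubes. The error is at most $C_*\min(1,|\omega|/m)^{k_0}$. The resulting random vector lies in a fixed space of dimension at most $C_*m^d$, so its mean squared error bounds the sum of the remaining eigenvalues. For $\tilde f\le f$ the integral is $O(m^{-\alpha})$. The bound on $\mu_j$ then follows from $j\mu_{2j}\le\sum_{k>j}\mu_k$ and, for small $j$, from $\mu_1\le nK(0)$.

(iii) Color the subcubes by the parities of their coordinates. Split $S$ into $O(n/m^d)$ groups, each using one color and at most one site per subcube. Sites in a group are at least $1/m$ apart. For a group $S'$, subadditivity of entropy and (i) give

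$$\sum_{i\in S'}H(Z_i\mid U)\ge\log|\operatorname{Cov}(\boldsymbol Z_{S'})|-2R\ge|S'|\log(\sigma^2+c_*m^{-\alpha})-2R.$$

Now sum over the groups. ∎

**Proof of Proposition 3.** The equation for the minimizer in (7) implies

$$|\log a(x)-\log a(y)|\le|\log\rho(x)-\log\rho(y)|.$$

Hence the minimizers are equicontinuous and take values in a fixed interval $[a_-,a_+]\subset(0,\infty)$. Also,

$$\log(\sigma^2+c_*R^{-s})\le F_n(R)\le\log(\sigma^2+\kappa R^{-s}),\qquad|F_n(R)-F_n(R')|\le s|\log(R/R')|. \tag{15}$$

It suffices to prove that, for every sequence satisfying the hypotheses,

$$G(R)=nF_n(R)+o(n). \tag{16}$$

Indeed, (15) and (16) give $G(0)-G(R)=O(n\log R)$, so the remainder in (4) is $o(n)$. Then (8) follows from Proposition 1 and (15).

Fix a small $\epsilon>0$ and put $\epsilon'=\epsilon\log(1/\epsilon)$. In the rest of this proof, constants in $O(\cdot)$ do not depend on $\epsilon$, and $n$ is large depending on $\epsilon$.

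*Step 1: rescaling.* For a constant $\ell$ chosen in Step 2, let $m=\lceil R^{1/d}/\ell\rceil$ and $T=m\ell$, so that $T^d\sim R$. Multiply the sites by $T$ and the observations by $T^{\alpha/2}$. This adds $n\alpha\log T$ to $G$. The nugget becomes $\tau=\sigma^2T^\alpha$, and the spectrum becomes $f_T(\omega)=T^{\alpha+d}f(T\omega)$. In the periodic case, integrals over $\omega$ become Riemann sums over $T^{-1}\mathbb Z^d$.

Put $f_\infty(\omega)=C|\omega|^{-\alpha-d}$. Then $f_T\le C_*f_\infty$, and $f_T/f_\infty\to1$ uniformly away from the origin. Let $a$ be the minimizer for $F_n(T^d)$. In the new units, (16) says that $G(R)=nF^*+o(n)$, where

$$F^*=\int\rho\log(\tau+\kappa a^{-s}).$$

For $y>0$, define $\theta(y)=\frac12s\kappa y^{-1-s}$. Integration in polar coordinates gives

$$\int_{\mathbb R^d}\min\{f_\infty,\theta(y)\}=\kappa y^{-s},\qquad\frac12\int_{\mathbb R^d}\log_+\frac{f_\infty}{\theta(y)}=y. \tag{17}$$

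The equation for the minimizer says that

$$\frac{\rho(x)\,\theta(a(x))}{\tau+\kappa a(x)^{-s}}=p_0 \tag{18}$$

does not depend on $x$. Clearly $p_0=O(1)$.

*Step 2: a component with finite range.* For small $\delta_0>0$, put $f_1(\omega)=C(\delta_0+|\omega|)^{-\alpha-d}$. Let $\psi$ be an even Schwartz probability density whose Fourier transform is supported in the unit ball. Let $f_0$ be the convolution of $(1-\delta_0)f_1$ with $b^d\psi(b\,\cdot)$. The ratio $f_1(\omega-v)/f_1(\omega)$ lies between $(1+|v|/\delta_0)^{-\alpha-d}$ and its reciprocal, so for $b$ large,

$$(1-2\delta_0)f_1\le f_0\le(1-\delta_0/2)f_1.$$

The autocovariance $K_0$ with spectral density $f_0$ vanishes for $|x|\ge b$.

For large $T$, we have $f_0\le f_T$. This follows from the asymptotic form of $f$ where $|T\omega|$ is large, and from $f_T\ge c_*T^{\alpha+d}$ elsewhere. We may therefore write $X=X_0+X_1$, with independent components having spectra $f_0$ and $f_T-f_0$.

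Choose $\delta_0$ small, then $b$, and then $\ell$ large. Put $\lambda_k=f_0(k/\ell)$ for $k\in\mathbb Z^d$, and finally choose a large finite symmetric set $\mathcal K\subset\mathbb Z^d$ containing every $k$ with $\lambda_k>\theta(a_+)$. By (17), dominated convergence and convergence of Riemann sums, we can arrange that, uniformly for $y\in[a_-,a_+]$,

$$\Big|\ell^{-d}\sum_{k\in\mathcal K}\min\{\lambda_k,\theta(y)\}-\kappa y^{-s}\Big|\le\epsilon,\qquad\Big|\tfrac12\ell^{-d}\sum_k\log_+\frac{\lambda_k}{\theta(y)}-y\Big|\le\epsilon, \tag{19}$$

and also that, for large $T$,

$$\ell^{-d}\sum_{k\notin\mathcal K}\lambda_k\le\epsilon,\qquad\frac b\ell\{1+K_0(0)\}\le\epsilon,\qquad\int\min(1,|\omega|/\epsilon)^{2k_0}(f_T-f_0)\le\epsilon. \tag{20}$$

None of these choices depends on $n$.

*Step 3: independent cells.* Divide $[0,T)^d$ into $m^d$ cells $c$ of side $\ell$. Call the concentric cube of side $\ell-2b$ the core of a cell. The restrictions of $X_0$ to different cores are independent, and within a core $K_0$ agrees with its $\ell$-periodization. The same is true in the periodic case, where the covariance of $X_0$ is the $T$-periodization of $K_0$.

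By Poisson summation, we can thus take

$$X_0(x_i)=\sum_k\xi_{c,k}\phi_k(x_i)\qquad\text{for sites in the core of }c.$$

Here the $\phi_k$ are the real orthonormal Fourier basis on a cell, with $k$ and $-k$ indexing a cosine and sine pair. The $\xi_{c,k}\sim N(0,\lambda_k)$ are independent, jointly Gaussian with $X_0$, and independent of $X_1$ and the errors. For any summable even weights $w_k$, we have $\sum_kw_k\phi_k^2=\ell^{-d}\sum_kw_k$.

Let $a_c$ and $\rho_c$ be the values of $a$ and $\rho$ at the center of $c$, in the original coordinates. Put $\theta_c=\theta(a_c)$, and let $N_c$ be the number of sites in $c$. Apply Condition 1 to each fixed subdivision of the cells. It shows that, uniformly in $c$, $N_c\sim n\rho_c\ell^d/T^d$ and the empirical distribution of the sites in $c$ tends to the uniform distribution.

It follows that the set $S$ of sites outside the cores has size $O(nb/\ell)$. It also follows that the matrix $\Phi_c=(\phi_k(x_i))_{x_i\in c,\,k\in\mathcal K}$ satisfies

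$$\|\ell^d\Phi_c'\Phi_c/N_c-I\|\le\eta_n\to0$$

for a sequence $\eta_n$ not depending on $c$. Finally, by equicontinuity,

$$\sum_c\ell^da_c\sim T^d,\qquad\sum_cN_c\log(\tau+\kappa a_c^{-s})=nF^*+o(n). \tag{21}$$

The second relation is uniform in $\tau$, as one sees by subtracting $n\log(\tau+1)$ from both sides.

*Step 4: the lower bound.* A minimizer for $G(R)$ is $\operatorname{Cov}(\boldsymbol Z\mid U)$ for a jointly Gaussian $U$ with $I(\boldsymbol Z;U)\le R$. Then $G(R)=\sum_iH(Z_i\mid U)$. Take $U$ conditionally independent of all the other variables given $\boldsymbol Z$.

For every site $x_i\in c$, define

$$\tilde Z_i=\sum_{k\in\mathcal K}\xi_{c,k}\phi_k(x_i)+\tau^{1/2}e_i.$$

Let $\zeta_c$ collect the variables $\xi_{c,k}$, $k\in\mathcal K$, and $e_i$, $x_i\in c$. The vector $\boldsymbol Y=(Z_i-\tilde Z_i)_{i\notin S}$ is independent of the collection of $\zeta_c$, which are mutually independent. Therefore, with $U'=(U,\boldsymbol Y)$ and $I_c=I(\zeta_c;U')$,

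$$\sum_cI_c\le R,\qquad H(Z_i\mid U)\ge H(\tilde Z_i\mid U')\quad\text{for }i\notin S.$$

Apply Lemma 1 to $\zeta_c$ with $B=(\Phi_c,\tau^{1/2}I)$. Take $\Gamma$ diagonal, with entries $\min(\lambda_k,\theta_c)$ for the $\xi_{c,k}$ and 1 for the $e_i$. Then $V=v_cI$, where $|v_c-\tau-\kappa a_c^{-s}|\le\epsilon$ by (19). Put $\tilde p_c=N_c\theta_c/(\ell^dv_c)$. Since $B\Gamma B'\preceq(\theta_c\|\Phi_c'\Phi_c\|+\tau)I$, we may take $p_c=(1+\eta_n)\tilde p_c+1$. The trace term is

$$\sum_{k\in\mathcal K}(\lambda_k-\theta_c)_+\Big\{\frac{p_c}{\theta_c}-\frac{(\Phi_c'\Phi_c)_{kk}}{v_c}\Big\}\le(2\eta_n\tilde p_c+1)\sum_{k\in\mathcal K}\frac{\lambda_k}{\theta_c}=o(N_c).$$

Hence, uniformly in $c$,

$$\sum_{x_i\in c}H(\tilde Z_i\mid U')\ge N_c\log v_c+2p_c\{\ell^d(a_c-\epsilon)-I_c\}-o(N_c). \tag{22}$$

By (18) and $T^d=o(n)$, we have $p_c=(n/T^d)\{p_0+O(\epsilon)\}$, so the multipliers are nearly the same in all cells. Summing (22), and using (21) and $\sum I_c\le R\sim T^d$, gives

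$$\sum_{i=1}^nH(\tilde Z_i\mid U')\ge nF^*-O(\epsilon n).$$

It remains to replace $\tilde Z_i$ by $Z_i$ on $S$. We have $H(\tilde Z_i\mid U')\le\log\{\tau+K_0(0)\}$. Lemma 2(iii), with an even number asymptotic to $T\epsilon^{-1/d}$ of subdivisions per side, gives

$$\sum_{i\in S}H(Z_i\mid U)\ge|S|\log(\tau+c_*\epsilon^s)-O(\epsilon n).$$

The replacement thus costs at most $|S|\log_+\{K_0(0)/(c_*\epsilon^s)\}+O(\epsilon n)$, which is $O(\epsilon'n)$ by (20). Therefore $G(R)\ge nF^*-O(\epsilon'n)$.

*Step 5: the upper bound.* Let $U_0$ consist of the $\xi_{c,k}$ with $\lambda_k>\theta_c$, each observed with independent Gaussian noise chosen to leave conditional variance $\theta_c$. By (19) and (21), the information in $U_0$ about the $\xi_{c,k}$ is $\{1+O(\epsilon)\}R$.

Next let $\mu_j$ be the eigenvalues of the covariance matrix of $X_1$ at the sites. Apply Lemma 2(ii) with $\lceil\epsilon T\rceil$ subdivisions per side. By (20), there is $j_0=O(\epsilon^dT^d)$ such that

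$$\sum_{j>j_0}\mu_j=O(\epsilon n),\qquad\text{and}\qquad\mu_j\le C_*\frac n{T^d}\Big(\frac{T^d}j\Big)^{1+s}\quad\text{for all }j.$$

Let $U_1$ consist of those of the first $j_0$ principal components whose variance exceeds $n/T^d$, each observed with independent Gaussian noise that leaves conditional variance $n/T^d$. Its information about $X_1$ is at most

$$\frac12\sum_{j\le j_0}\log_+\{C_*(T^d/j)^{1+s}\}=O(\epsilon'R).$$

The residual variances $w_i=\operatorname{Var}\{X_1(x_i)\mid U_1\}$ sum to $O(\epsilon n)$.

The matrix $\Gamma=\operatorname{Cov}(\boldsymbol Z\mid U_0,U_1)$ is thus feasible for $G((1+C_*\epsilon')R)$. Its diagonal entries are at most $\tau+\kappa a_c^{-s}+2\epsilon+w_i$ in the core of $c$, and at most $\tau+K_0(0)+w_i$ on $S$. By (20), (21) and concavity of the logarithm,

$$G((1+C_*\epsilon')R)\le nF^*+O(\epsilon n).$$

Apply this conclusion to the sequence $R/(1+C_*\epsilon')$ and use (15). In the original units, we get $G(R)\le nF_n(R)+O(\epsilon'n)$. Since $\epsilon$ is arbitrary, (16) follows. ∎

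**Proof of Proposition 4.** We first need two bounds on determinants. By Lemma 2(ii), for any $y>0$,

$$\log|\Sigma|\le n\log(\sigma^2+y)+n\int_0^1\log\Big(1+\frac{C_*n^{-s}}{y\,x^{1+s}}\Big)dx. \tag{23}$$

Next, Lemma 2(i) gives $(\Sigma^{-1})_{ii}\le C_*t_i^{-\alpha}$. Put $\vartheta=\min\{1,1/(2\alpha)\}$. Hadamard's inequality, the bound $\log(1+x)\le C_*x^\vartheta$ and Condition 2 give

$$0\le\log|\Sigma+\eta^2I|-\log|\Sigma|\le\sum_i\log(1+C_*\eta^2t_i^{-\alpha})\le C_*n(\eta^2n^s)^\vartheta. \tag{24}$$

Taking $y=\eta^2=n^{-s}$ in (23) and (24) shows that

$$\log|\Sigma|=n\log(\sigma^2+n^{-s})+O(n). \tag{25}$$

*The upper bound.* Let $k=\lfloor L/4\rfloor$, and consider a mixture of at most $k^r$ product measures $Q^{(m)}$. Let $\pi$ place the mixture weights at distinct points $u_m$ of the grid $\{1/k,\dots,1\}^r$, and define

$$Q_{u,i}=Q^{(1)}_i+\sum_m(1-2k|u-u_m|)_+\big(Q_i^{(m)}-Q_i^{(1)}\big).$$

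At most one coefficient in the sum is nonzero at any $u$, so these are probability measures satisfying (9). Hence $\mathcal M(r\log k)\subset\mathcal N(r,L)$. Since $r\log k\sim R$, Proposition 3 gives

$$\Delta(\mathcal N(r,L))\le nF_n(R)-\log|\Sigma|+o(n). \tag{26}$$

*The lower bound.* Take $Q\in\mathcal N(r,L)$. By (25) and (26), we may assume $\mathrm{KL}(P,Q)\le n^2$. Construct $U$ as in (14). Then $\mathrm{KL}(P_U,\pi)\le n^2$, and the variational inequality for the KL divergence gives

$$E|U|\le\mathrm{KL}(P_U,\pi)+\log\int e^{|u|}\pi(du)\le3n^2.$$

Put $\eta^2=n^{-s}/\log n$, and let $\bar U$ be $U$ with each coordinate rounded to the nearest multiple of $\eta^2/(Ln^3)$. An integer-valued variable with absolute mean $M$ has entropy at most $\log(1+M)+C_*$. So $\bar U$ has entropy at most

$$R'=r\log L+C_*r\log n.$$

If $Q$ is instead a mixture of $n^{O(r)}$ members of the class, append the label to $U$ and $\bar U$. This changes only the constant in $R'$.

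Let $\boldsymbol Z^*$ be $\boldsymbol Z$ plus independent $N(\boldsymbol 0,\eta^2I)$ noise, and let $q_{u,i}$ be the density of $Q_{u,i}*N(0,\eta^2)$. By (14) and data processing,

$$\mathrm{KL}(P,Q)\ge-\sum_iE\log q_{U,i}(Z_i^*)-h(\boldsymbol Z^*\mid U). \tag{27}$$

The $N(0,\eta^2)$ density and its derivative are bounded by $\eta^{-2}$. By (9),

$$q_{U,i}(z)\le q_{\bar U,i}(z)+n^{-2}\le e^{|z|/n}\big\{q_{\bar U,i}(z)+n^{-2}e^{-|z|/n}\big\}.$$

The function in braces integrates to $1+2/n$. Gibbs' inequality therefore gives

$$-E\log q_{U,i}(Z_i^*)\ge h(Z_i^*\mid\bar U)-\frac{2+E|Z_i^*|}n.$$

Also, $h(\boldsymbol Z^*\mid U)\le h(\boldsymbol Z^*\mid\bar U)$ and $I(\boldsymbol Z^*;\bar U)\le R'$. Substituting in (27) and using (13), we find that $2\,\mathrm{KL}(P,Q)$ is at least $\Psi(R')-O(1)$, where $\Psi$ is computed for $\Sigma+\eta^2I$.

Since $L\ge n$, we have $R'\asymp R$, so (16) applies with nugget $\sigma^2+\eta^2$. The function (7) is increasing in the nugget, and the difference in (24) is $o(n)$. Hence

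$$\Delta(\mathcal N(r,L))\ge nF_n(R')-\log|\Sigma|-o(n). \tag{28}$$

*Conclusions.* Equation (10) follows from (15), (25), (26) and (28). If $\log L/\log n\to\infty$, then $R'\sim R$, and (26) and (28) give the expansion (8).

If $\sigma^2R^s\to\infty$, then (15), (26) and $|\Sigma|\ge\sigma^{2n}$ show that $\Delta(\mathcal N(r,L))=o(n)$. Conversely, take $y=(nR)^{-s/2}$ in (23). The integral there tends to 0, so (15) and (28) give

$$\Delta(\mathcal N(r,L))\ge n\log\frac{\sigma^2+c_*R^{-s}}{\sigma^2+(nR)^{-s/2}}-o(n).$$

Since $(nR)^{-s/2}=o(R^{-s})$, the right side is eventually at least a positive multiple of $n$ along any subsequence on which $\sigma^2R^s$ is bounded. ∎

**Proof of Proposition 5.** Here $R\asymp n^\delta\log n$. If $\beta\le\delta s$, then $\sigma^2R^s\to\infty$. Otherwise,

$$\sigma^2+R^{-s}\asymp n^{-\delta s}(\log n)^{-s},\qquad\sigma^2+n^{-s}\asymp n^{-\min(s,\beta)}.$$

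Both conclusions now follow from Proposition 4. ∎
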